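# The envelope term of a linear semi-infinite system and the linearized Minkowski problem

Claude

*Autonomous unpublished manuscript*

Kawasaki [10,11] found that infinitely many inequality constraints add an extra term to second-order optimality conditions. We determine the corresponding term for the volume of the feasible set of a linear semi-infinite system, as a function of the right-hand side. The feasible set may be any convex body in $\mathbb R^n$, $n\ge2$. We compute the second-order directional derivative in every Lipschitz direction, and the second epi-derivative in $L^2$ of the surface area measure along uniformly small perturbations. The latter gives optimality conditions without a gap. It follows that the solution of the Minkowski problem is a $C^1$ function, in this $L^2$ norm and modulo translations, of a bounded and uniformly positive reweighting of the prescribed measure. No regularity of the measure is needed. We also prove that the eigenvalues of Hilbert's operator are continuous in the Hausdorff metric.

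**1. Introduction.** Our object is the feasible set

$$K[b]:=\{x\in\mathbb R^n;\ x\cdot t\le b(t)\ \ \forall t\in T\}$$

and its volume $V(b)$. Here $n\ge2$, $T$ is a closed subset of the unit sphere not contained in a closed hemisphere, and $b\in C(T)$. We assume that $K=K[b]$ has interior points. Every convex body arises in this way. Alexandrov's lemma [17, Lemma 7.5.3] states that $V'(b;v)=\int v\,d\sigma$, where $\sigma=\sigma_K$ is the surface area measure. We study the next quotient,

$$\Delta_s(v):=\Big\{V(b+sv)-V(b)-s\int v\,d\sigma\Big\}\Big/s^2,\qquad s>0 .$$

The constraints are linear, so all the curvature of $K$ comes from their envelope. Kawasaki's formula [11, Theorem 2.3] describes the second-order behavior of an envelope at one point. It gives an upper limit, and the sufficient condition of [11] requires assumptions that exclude oscillation. Nor can the formula simply be integrated. For finite $T$ its extra term vanishes almost everywhere, and the whole effect is carried by the edges.

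We define a quadratic form $B_K$ on a dense subspace of $L^2(\sigma)$ and prove the following.

(A) For Lipschitz $v$, $\Delta_s(v)$ converges to $\frac12B_K(v)$ minus an explicit edge term (Theorem 3.1).

(B) When the direction may vary with $s$, the edge term disappears. Thus $B_K$ enters both the necessary and the sufficient condition for quadratic growth (Theorems 5.1 and 5.2).

(C) The associated spectrum is discrete and continuous in $K$, and $B_K$ is the linearization of the Minkowski problem under reweighting (Theorems 6.1 and 6.2).

For smooth bodies of positive curvature and for polytopes, the second variation goes back to Hilbert and Alexandrov, see [17] and Colesanti [7]. Kolesnikov and Milman [13] studied its spectrum for smooth bodies and proved continuity in the $C^2$ topology. Milman [16] extended the first even eigenvalue to all symmetric bodies as an upper semicontinuous function. Closest to our work, Shenfeld and van Handel [18] represented mixed volumes of arbitrary bodies by a self-adjoint operator. Their form describes Minkowski sums, where $b+sv$ remains a support function. To our knowledge, (A)–(C) have not been available for general convex bodies.

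We write $M[\zeta]:=\zeta\cdot M\zeta$ for a matrix $M$, $|A|$ for Lebesgue measure, $h_K$ for the support function, and $\mathcal L$ for the space of linear functions. A function on $T$ is identified with its positively 1-homogeneous extension.

**2. Preliminary results.** Let $S$ be a Lipschitz convex function on $\mathbb R^n$. Write $D^2S=H\mu$, where $\mu$ is the distributional Laplacian of $S$, $H\ge0$ and $\operatorname{tr}H=1$. We use the following facts from [1,3].

Let $J$ be the set where $\partial S(x)$ is a nondegenerate segment $[p^-,p^+]$. Outside $J$, $S$ is differentiable $\mu$-a.e. The set $J$ is countably $(n-1)$-rectifiable with normal $\nu=(p^+-p^-)/|p^+-p^-|$. On $J$ we have $H=\nu\otimes\nu$ and $\mu=|p^+-p^-|\mathcal H^{n-1}$.

Put $p_\theta(x):=(1-\theta)p^-+\theta p^+$ on $J$ and $p_\theta(x):=\nabla S(x)$ elsewhere. Let $\omega:=\mu\otimes d\theta$ on $\mathbb R^n\times[0,1]$. For $f\in C^1$, the chain rule reads

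$$D(f\circ\nabla S)=H\xi\,\mu,\qquad \xi=\int_0^1\nabla f(p_\theta)\,d\theta. \tag{2.1}$$

Ambrosio and Dal Maso [2] extended the first equality to Lipschitz $f$. For $\mu$-a.e. $x\notin J$, the restriction of $f$ to $\nabla S(x)+\operatorname{range}H(x)$ is differentiable at $\nabla S(x)$, and $\xi(x)$ is its gradient. On $J$ one takes $\xi=(f(p^+)-f(p^-))\nu/|p^+-p^-|$.

**Definition 2.1.** The energy of $w\in L^1_{loc}(O)$ on an open set $O$, relative to $S$, is

$$e_w(O):=\sup\Big\{-2\int w\operatorname{div}\zeta\,dx-\int H[\zeta]\,d\mu;\ \zeta\in C_c^\infty(O;\mathbb R^n)\Big\}. \tag{2.2}$$

By the Riesz theorem, it is finite exactly when $Dw=H\xi\mu$ in $O$ with $\int_OH[\xi]d\mu<\infty$. In that case $e_w$ is the measure $H[\xi]\mu$, and $|Dw|(O)^2\le\mu(O)e_w(O)$. By (2.2), the energy is jointly lower semicontinuous in $(S,w)$ for $L^1_{loc}$ convergence.

**Lemma 2.1.** (cf. [1]) Let $\mathbb A_S$ be the image of $H\omega$ under $(x,\theta)\mapsto(x,p_\theta(x))$. If $S_k\to S$ locally uniformly, then $\mathbb A_{S_k}\to\mathbb A_S$ weakly. In particular, for $f\in C^1$ and compact $N$, the energies $e_k$ of $f\circ\nabla S_k$ relative to $S_k$ satisfy

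$$\limsup e_k(N)\le\int_{N\times[0,1]}H[\nabla f(p_\theta)]\,d\omega. \tag{2.3}$$

*Proof.* Any weak limit is positive semidefinite, is carried by the graph of $\partial S$, and has first marginal $D^2S$. This determines it outside $J$. Over $J$ it has the form $\nu\otimes\nu\,\kappa_x(dp)\mu(dx)$, where $\kappa_x$ is a probability measure on $[p^-,p^+]$. Passing to the limit in (2.1) gives $\int\partial_\nu f\,d\kappa_x=\int_0^1\partial_\nu f(p_\theta)d\theta$ for a.e. $x$ and a countable dense set of $f$. Hence $\kappa_x$ is uniform. Jensen's inequality gives (2.3). ∎

We return to $K=K[b]$ and place the origin in its interior, so that $b>0$. Put $P:=\{t/b(t);\ t\in T\}$ and, for $v\in C(T)$,

$$S(x):=\max_{p\in P}x\cdot p,\qquad \Phi(x,s):=\max_{p\in P}\{x\cdot p-sv(p)\},$$

$$w_v:=v\circ\nabla S,\qquad q_s:=\{\Phi(\cdot,s)-S+sw_v\}/s^2\ \ge0 .$$

Then $S$ is the gauge of $K$, and $K[b+sv]=\{\Phi(\cdot,s)\le1\}$. For fixed $x$, the function $\Phi(x,\cdot)$ is an envelope of straight lines. Where $S$ is differentiable, $\limsup_{s\to+0}q_s(x)$ is the extra term of [11].

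The 0-homogeneous function $w_v$ is defined a.e. for every $v\in L^2(\sigma)$. Polar integration gives

$$n\int_Kw_v\,dx=\int v\,d\sigma,\qquad n\int_Kw_v^2\,dx=\int\frac{v^2}{h_K}\,d\sigma .$$

**Definition 2.2.** (<u>Envelope term</u>) For $v\in L^2(\sigma)$ we put

$$E_K(v):=e_{w_v}(\operatorname{int}K)\in[0,+\infty],\qquad B_K(v):=(n-1)\Big\{\int\frac{v^2}{h_K}d\sigma-E_K(v)\Big\}.$$

The corresponding bilinear forms on $\{E_K<\infty\}$ are denoted by the same letters.

The energy of $w_v$ is homogeneous of degree $n-1$ under dilations. If it is finite on one shell $\{a<S<a'\}$, it is therefore locally finite on $\mathbb R^n$. The origin is removable, since cutting off at radius $r$ produces an error $O(r^{n-1})$.

For $0<\delta<1/4$, put $A_+:=\{1+\delta<S<1+2\delta\}$ and $A_-:=\{1-2\delta<S<1-\delta\}$. A Radon measure $\gamma\ge0$ homogeneous of degree $n-1$ charges no level set of $S$, and

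$$n|K|\,\gamma(A_\pm)/|A_\pm|\to(n-1)\gamma(K)\quad\text{as }\delta\to0. \tag{2.4}$$

**Lemma 2.2.** Let $\eta:=\|sv/b\|_\infty\le\delta$. Let $\hat q_s$ be the 0-homogeneous function equal to $q_s$ on $\partial K[b+sv]$. Then the ratio of the radial functions of $K[b+sv]$ and $K$ is $1+sw_v-s^2\hat q_s$, and

$$\Delta_s(v)=(1+O(\eta))\frac{n-1}2\int\frac{v^2}{h_K}d\sigma-(1+O(\eta))\,n\int_K\hat q_s\,dx, \tag{2.5}$$

$$\frac1{|A_+|}\int_{A_+}q_s\,dx\ \le\ \frac1{|K|}\int_K\hat q_s\,dx\ \le\ \frac1{|A_-|}\int_{A_-}q_s\,dx. \tag{2.6}$$

*Proof.* On $\partial K[b+sv]$ the ratio equals $S$, and $\Phi=1$. This gives the first assertion. Both the ratio and $1+sw_v$ lie in $[1-\eta,1+\eta]$. Expanding $V(b+sv)=\int_K(1+sw_v-s^2\hat q_s)^ndx$ gives (2.5). Finally,

$$s^2q_s(rx)=\max_{p\in P}\{r(x\cdot p-S(x))-s(v(p)-w_v(x))\}$$

is nonincreasing in $r$, which gives (2.6). ∎

**3. Second-order directional derivative of the volume.** For $x\in J$, let $\varphi_x$ be the largest convex function on $[0,1]$ such that $\varphi_x(\theta)\le v(p_\theta(x))$ whenever $p_\theta(x)\in P$. Since $p^\pm\in P$, equality holds at $\theta=0,1$. We define the edge term

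$$\Gamma(v):=(n-1)\int_{J\cap K}\frac1{|p^+-p^-|}\int_0^1\{\varphi_x'(\theta)-\varphi_x(1)+\varphi_x(0)\}^2d\theta\,d\mathcal H^{n-1}(x).$$

**Theorem 3.1.** (<u>Second-order Alexandrov lemma</u>) For every Lipschitz function $v$ on $T$, both $B_K(v)$ and $\Gamma(v)$ are finite, and

$$\lim_{s\to+0}\Delta_s(v)=\tfrac12\{B_K(v)-\Gamma(v)\}.$$

*Proof.* Extend $v$ to an $L$-Lipschitz function on $\mathbb R^n$. By (2.4)–(2.6), it suffices to show that

$$2q_s\,dx\ \longrightarrow\ e_{w_v}|_{\mathbb R^n\setminus J}+\frac{\int_0^1\varphi_x'^2d\theta}{|p^+-p^-|}\,\mathcal H^{n-1}|_J\quad\text{weakly}. \tag{3.1}$$

The right-hand side is at most $L^2\mu$.

*Step 1. Domination.* Write $p_0=\nabla S(x)$, and put $q_s^z(x):=\{S(x+sz)-S(x)-sz\cdot p_0\}/s^2$. By Taylor's formula, $q^z_sdx$ is an average of translates of $\frac12H[z]\mu$ by vectors of length at most $s|z|$. If $p\in P$ and $S(x)-x\cdot p\le cs|p-p_0|$, then $S(x+sz)\ge(x+sz)\cdot p$ yields

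$$z\cdot(p-p_0)-c|p-p_0|\le s\,q_s^z(x). \tag{3.2}$$

A maximizer $p$ in $\Phi(x,s)$ satisfies this hypothesis with $c=L$, and $sq_s(x)\le L|p-p_0|$. Hence $q_s\le\sum_zq_s^z$, where $z$ runs over $\pm M$ times the coordinate vectors and $M:=2\sqrt nL$.

Let $\gamma$ be a weak limit of $q_sdx$ along a sequence. Then $\gamma\le C\mu$. For compact $N$, put $N_s:=\{\operatorname{dist}(\cdot,N)\le Ms\}$. For a bounded open set $O\supset N$, the domination gives $\limsup\int_{O\setminus N_s}q_s\le C\mu(\overline O\setminus N)$. Consequently

$$\gamma(N)=\lim\int_{N_s}q_s\,dx. \tag{3.3}$$

The same argument applies to $q_s^z$ when $|z|\le M$.

*Step 2. The part outside $J$.* Fix $\varepsilon\in(0,1)$. By [2] and Egorov's theorem, $\mu$-almost all of $\mathbb R^n\setminus J$ is covered by countably many compact sets $N$ of differentiability points with the following property. There are a vector $a$ with $|a|\le L$, an orthogonal projection $\Pi$ and $r>0$ such that, for $x_*\in N$ and $p_*=\nabla S(x_*)$,

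$$|\xi(x_*)-a|\le\varepsilon,\qquad\operatorname{tr}(\Pi H(x_*))\le\varepsilon^2,$$

$$|v(p)-v(p_*)-a\cdot(p-p_*)|\le C\{\varepsilon|p-p_*|+|\Pi(p-p_*)|\}\quad\text{if }|p-p_*|\le r.$$

Here $\Pi$ is chosen within $\varepsilon$ of the projections onto $\ker H(x_*)$.

For a differentiability point $x\in N_s$, let $x_*$ be a nearest point of $N$. Put

$$Z_s(x):=\{p\in P;\ S(x)-x\cdot p\le Ms|p-p_0|\}.$$

This set contains $p_0$ and the maximizers in $\Phi(x,s)$ and in $S(x-sa)$. It contains $p_*$, because $x\cdot(p_0-p_*)\le(x-x_*)\cdot(p_0-p_*)$. Its diameter tends to zero uniformly, because $S$ is differentiable on the compact set $N$. For small $s$, therefore,

$$|q_s-q_s^{-a}|\le Cs^{-1}\max_{p\in Z_s(x)}\{\varepsilon|p-p_0|+|\Pi(p-p_0)|\}.$$

Apply (3.2) with $c=M$. To bound $|p-p_0|$, take for $z$ the coordinate vectors multiplied by $\pm2\sqrt nM$. To bound $|\Pi(p-p_0)|$, take an orthonormal basis of the range of $\Pi$ multiplied by $\pm1/\varepsilon$. We obtain $\limsup\int_{N_s}|q_s-q_s^{-a}|\le C\varepsilon\mu(N)$.

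By (3.3), $|2\gamma(N)-e_{w_v}(N)|\le C\varepsilon\mu(N)$, and the same holds for compact subsets of $N$. Since $\varepsilon$ is arbitrary, $2\gamma=e_{w_v}$ outside $J$.

*Step 3. The part on $J$.* It suffices to consider a compact set $N\subset J$ lying in a Lipschitz graph in a unit direction $e$, with $\nu\cdot e\ge1/2$. For large fixed $R$, the part of $N_s$ outside $N+[-Rs,Rs]e$ has measure $o(s)$. Also $sq_s\le L\operatorname{diam}P$. So (3.3) gives

$$\gamma(N)=\lim\int_N(\nu\cdot e)\int_{-R}^Rs\,q_s(x+s\tau e)\,d\tau\,d\mathcal H^{n-1}(x).$$

Put $y=\tau e\cdot(p^+-p^-)$. The subgradients at $x+s\tau e$ tend to $p^+$ if $y>0$ and to $p^-$ if $y<0$. The first-order formula for a sup-type function shows that $sq_s(x+s\tau e)$ tends to

$$\max_\theta\{(\theta-1)y-\varphi_x(\theta)+\varphi_x(1)\}=\int_0^1(\varphi_x'-y)_+d\theta\quad\text{if }y>0,$$

$$\max_\theta\{\theta y-\varphi_x(\theta)+\varphi_x(0)\}=\int_0^1(y-\varphi_x')_+d\theta\quad\text{if }y<0.$$

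This limit vanishes for $|\tau|>2L$, and its integral in $y$ is $\frac12\int_0^1\varphi_x'^2d\theta$. Dominated convergence proves (3.1). ∎

**4. Functions of finite energy.** A sufficient condition must control limits of directions, and these need not be Lipschitz. We shall show that every function of finite energy can be approximated by smooth functions of $\nabla S$. Ordinary mollification need not preserve finite energy, so we average over regions adapted to $S$.

In this section $S$ is any $\Lambda$-Lipschitz convex function, and $O_1,O_2$ are the open balls about the origin of radii 1 and 2. Fix $\varepsilon>0$ and $\lambda\in[1/2,1)$. Constants $C,c,r$ depend only on $n$, and $C_\lambda$ only on $n$ and $\lambda$.

Put $\beta(y):=-\log(1-|y|^2/4)$. For $p\in\mathbb R^n$, let $X$ be a random point of $O_2$ with density proportional to

$$\exp\{(y\cdot p-S(y))/\varepsilon-\beta(y)\}.$$

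Let $m=m(p)$ be its mean and $\Sigma=\Sigma(p)$ its covariance, so that $m'(p)=\Sigma/\varepsilon>0$. Define

$$Y:=m+\lambda(X-m),\qquad R_\varepsilon w(p):=\mathbb E\,w(Y).$$

The density $k_p(y)$ of $Y$ is continuous in $(p,y)$ and compactly supported in $O_2$.

Write $\tilde y:=\Sigma^{-1/2}(y-m)$. Then $U:=\tilde X$ has an isotropic log-concave density $e^{-W}$. Every such density satisfies

$$W(z)\le C\ \text{ for }|z|\le r,\qquad W(z)\ge c|z|-C, \tag{4.1}$$

$$\mathbb E|g(U)-\operatorname{median}g(U)|\le C\int e^{-W}d|Dg|. \tag{4.2}$$

For (4.1) see [14, Theorem 5.14]; the linear growth follows by convexity. Inequality (4.2) is Cheeger's inequality for log-concave measures [5].

We call $(x,p)$ admissible if $x\in O_1$ and $p\in\partial S(x)$. The slack $u(y,p):=S(y)-S(x)-p\cdot(y-x)$ is then nonnegative and independent of the choice of $x$. It vanishes exactly when $p\in\partial S(y)$. Since $W(\tilde y)=u(y,p)/\varepsilon+\beta(y)+\text{const}$, we have $W(\tilde x)\le\inf W+1$. Hence

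$$|\tilde x|\le C,\qquad u(y,p)/\varepsilon\le W(\tilde y)+C. \tag{4.3}$$

We also need a comparison of densities. Let $0<a<a'$ and $|z_0|\le r$. By convexity of $W$, the density of $aU+d$ at the point $az+d$ is at most

$$(a'/a)^n\exp\{(1-a/a')(C-W(z))\} \tag{4.4}$$

times the density of $a'U+d-(a'-a)z_0$ at the same point.

**Lemma 4.1.** The law of $Y$ is at most $1+C(1-\lambda)$ times that of $X$. For admissible $(x,p)$,

$$|\mathbb E\nabla S(X)-p|\le C\varepsilon,\qquad \mathbb E\,(\nabla S(X)-p)\cdot(X-x)\le C\varepsilon .$$

The second inequality also holds with $Y$ in place of $X$.

*Proof.* The first assertion is (4.4) with $a=\lambda$, $a'=1$ and $d=z_0=0$. Integration by parts gives $\mathbb E\nabla S(X)-p=-\varepsilon\mathbb E\nabla\beta(X)$ and

$$\varepsilon^{-1}\mathbb E(\nabla S(X)-p)\cdot(X-x)+\mathbb E\nabla\beta(X)\cdot(X-x)=n.$$

The first integrand is nonnegative. Since $\beta\ge0$ is convex and $\beta\le1$ within distance $1/2$ of $x$, the second is at least $|\nabla\beta(X)|/2-1$. The assertions follow. ∎

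**Lemma 4.2.** (<u>Bounded overlap</u>) For $F\ge0$, $\tau\in[0,1]$ and $y\in O_2$,

$$\int_{O_1}\mathbb E\,F((1-\tau)x+\tau Y)\,dx\le C_\lambda\int F,\qquad p=\nabla S(x), \tag{4.5}$$

$$\int_{O_1\times[0,1]}\frac{\operatorname{tr}(\Sigma H)}{\varepsilon}\Big(1+\frac{u(y,p)}\varepsilon\Big)k_p(y)\,d\omega\le C_\lambda,\qquad p=p_\theta(x). \tag{4.6}$$

*Proof.* We may take $F$ continuous with compact support. Let $S_j$ be a mollification of $S$ and put $p=\nabla S_j(x)$. The law of $X$ is still defined by $S$. We claim that, for $\alpha>0$ and $\alpha',a'\ge0$,

$$\int\det(\alpha I+\alpha'\varepsilon^{-1}\Sigma D^2S_j)\ \mathbb E\,F(\alpha x+\alpha'm+a'X)\,dx\le\int F. \tag{4.7}$$

Approximate $e^{-S/\varepsilon-\beta}dy$ weakly by a finite sum $\sum c_i\delta_{y_i}$, leaving $m$ and $\Sigma$ unchanged. Let $G_i$ be independent standard Gumbel variables. Let $i(p)$ be the least index maximizing $y_i\cdot p/\varepsilon+\log c_i+G_i$. By the logit formula [15], the probability of $i(p)=i$ is proportional to $c_ie^{y_i\cdot p/\varepsilon}$.

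For fixed values of the $G_i$, the map

$$x\mapsto\alpha x+\alpha'm(p)+a'y_{i(p)}$$

is injective. Indeed, suppose $x_1,x_2$ have the same image, and take the inner product of the difference with $p_1-p_2$. The three terms are nonnegative by monotonicity, so all vanish. If $\alpha'>0$, then $p_1=p_2$. If $a'>0$, both indices are maximizing at both points, so they coincide. Thus $x_1=x_2$.

On each set $\{i(p)=i\}$ the map is the restriction of a smooth map whose Jacobian is the determinant in (4.7). The area formula, expectation and Fatou's lemma prove (4.7).

The determinant is at least $\alpha^n+\alpha^{n-1}\alpha'\varepsilon^{-1}\operatorname{tr}(\Sigma D^2S_j)$. By Lemma 2.1 we may let $j\to\infty$. Hence the integral of $\mathbb EF(\alpha x+\alpha'm+a'X)$ is at most $\int F$ with respect to each of the measures

$$\alpha^ndx,\qquad\alpha^{n-1}\alpha'\varepsilon^{-1}\operatorname{tr}(\Sigma H)\,d\omega.$$

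For $\tau\le1/2$, this is (4.5) with $\alpha=1-\tau$.

For $\tau\ge1/2$, use (4.3) to choose $\kappa=\kappa(n)\in(0,1]$ with $\kappa|\tilde x|\le r$. Put $\rho=(1-\lambda)/8$, and apply (4.4) with

$$a=\tau\lambda,\quad a'=a+\rho,\quad d=(1-\tau)\tilde x,\quad z_0=-\kappa\tilde x.$$

The law of $(1-\tau)x+\tau Y$ is at most $C$ times that of $\alpha x+\alpha'm+a'X$, where $\alpha=1-\tau+\rho\kappa$ and $\alpha'=1-\alpha-a'\ge(1-\lambda)/4$. This proves (4.5).

For $\tau=1$ we have $\tilde y=\lambda z$, so $1+u/\varepsilon\le W(z)+C$ by (4.1) and (4.3). The exponential in (4.4) absorbs this factor. Thus (4.6) holds for a.e. $y$, and for every $y$ by Fatou's lemma. ∎

**Lemma 4.3.** Let $w\in L^1(O_2)$ have finite energy. Then $R_\varepsilon w\in C^1(\mathbb R^n)$, and

$$\int_{O_1}|R_\varepsilon w(\nabla S)-w|^2dx\le C_\lambda\,\varepsilon\,e_w(O_2), \tag{4.8}$$

$$\int_{O_1\times[0,1]}H[\nabla R_\varepsilon w(p_\theta)]\,d\omega\le C_\lambda\, e_w(O_2). \tag{4.9}$$

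If $Z\subset\partial S(O_1)$ is compact and $e_w(\{y\in O_2;\ \partial S(y)\cap Z\ne\emptyset\})=0$, then the part of the integral (4.9) over $\{p_\theta\in Z\}$ tends to zero with $\varepsilon$.

*Proof.* Let $w_j,S_j,e_j$ be the mollifications of $w,S,e_w$ by one kernel. The Cauchy–Schwarz inequality gives $(a\cdot\nabla w_j)^2\le e_jD^2S_j[a]$. Integrating along $[x,Y]$, we obtain

$$|\mathbb Ew_j(Y)-w_j(x)|^2\le I_j(x)\int_0^1\mathbb E\,e_j((1-\tau)x+\tau Y)\,d\tau,$$

where $I_j(x):=\mathbb E(\nabla S_j(Y)-\nabla S_j(x))\cdot(Y-x)$. These segments stay in a compact subset of $O_2$. By Lemma 4.1, $\lim I_j\le C\varepsilon$ a.e. Divide by $I_j+\varepsilon$, and apply (4.5) and Fatou's lemma. This proves (4.8).

Differentiation gives the continuous expression

$$\varepsilon\Sigma^{-1/2}\nabla R_\varepsilon w=\mathbb E\,Uw(Y)+(1-\lambda)\Sigma^{1/2}\int k_p\,dDw.$$

Write $w(Y)-\operatorname{median}w(Y)=g(U)$. Both $g$ and $(1+|z|)g$ have median zero. Applying (4.2) to them and using $\mathbb EU=0$, we get

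$$\varepsilon|\Sigma^{-1/2}\nabla R_\varepsilon w|\le C\int(1+|\tilde y|)k_p\,d|\Sigma^{1/2}Dw|.$$

Since $|\Sigma^{1/2}H\xi|^2\le\operatorname{tr}(\Sigma H)H[\xi]$ and $\beta$ is convex, the square of the right-hand side is at most

$$C\varepsilon\int k_p\,de_w\ \int(1+|z|)^2e^{-W(z/\lambda)}\operatorname{tr}D^2W(dz).$$

We bound the last integral. By (4.1), the convex set $\lambda\{W<l\}$, $l=1,2,\dots$, has diameter at most $Cl$. On its $(1-\lambda)r$-neighborhood we have $|W|\le l+C$. So $|\nabla W|\le C_\lambda l$ on the set itself, and the divergence theorem bounds its $\operatorname{tr}D^2W$-measure by $C_\lambda l^n$. The integral is therefore at most $C_\lambda\sum l^{n+2}e^{-l}$.

It follows that

$$H[\nabla R_\varepsilon w]\le\operatorname{tr}(\Sigma H)\,|\Sigma^{-1/2}\nabla R_\varepsilon w|^2\le C_\lambda\frac{\operatorname{tr}(\Sigma H)}\varepsilon\int k_p\,de_w .$$

Now (4.6) and Fubini's theorem give (4.9). In the last assertion, $\min_{p\in Z}u(y,p)>0$ for $e_w$-a.e. $y$. So it follows from the factor $u/\varepsilon$ in (4.6) by dominated convergence. ∎

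**Theorem 4.1.** (i) If $w\in L^1(O_2)$ has finite energy and $Dw=H\xi\mu$, there exist $f_k\in C^1(\mathbb R^n)$ such that

$$f_k\circ\nabla S\to w\ \text{ in }L^2(O_1),\qquad\int_{O_1\times[0,1]}H[\nabla f_k(p_\theta)-\xi]\,d\omega\to0.$$

(ii) Let $S_k$ be $\Lambda$-Lipschitz convex functions. If $w_k$ is bounded in $L^1(O_2)$ and has bounded energy there relative to $S_k$, then a subsequence converges in $L^2(O_1)$.

By translation and dilation, both statements hold for any ball and its double.

*Proof.* For (ii), take $\lambda=1/2$. For $|p|\le\Lambda$, the density $k_p$ is bounded in terms of $n,\Lambda,\varepsilon$. Thus (4.8) makes $w_k^2$ uniformly integrable on $O_1$. Since $w_k$ is bounded in $BV$, (ii) follows.

For (i), let $\mathcal X$ be the Hilbert space of fields on $O_1\times[0,1]$ with squared norm $\int H[\zeta]d\omega$. Let $\mathcal G$ be the closure in $L^2(O_1)\times\mathcal X$ of the pairs $(f\circ\nabla S,\nabla f(p_\theta))$, $f\in C^1$. It is a subspace, hence weakly closed.

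Put $\bar\zeta:=\int_0^1\zeta\,d\theta$. By (2.1), every $(w',\zeta)\in\mathcal G$ satisfies $Dw'=H\bar\zeta\mu$, and $\zeta=\bar\zeta$ outside $J$. By (4.8) and (4.9), there is $\zeta$ with $(w,\zeta)\in\mathcal G$, and then $\bar\zeta=\xi$ in $\mathcal X$. Averaging in $\theta$ is continuous. So it remains to prove, for smooth $f$, that

$$\Big(f\circ\nabla S,\ \int_0^1\nabla f(p_\theta)d\theta\Big)\in\mathcal G. \tag{4.10}$$

In other words, we must make $f$ affine on the segments $[p^-,p^+]$.

*Step 1. The end points can be detected.* Let $\pi_{\varepsilon,p}$ be the law of $\nabla S(Y)$, with $(x,p)$ admissible. We have

$$0\le S(x)-S(Y)-\nabla S(Y)\cdot(x-Y)\le(\nabla S(Y)-p)\cdot(Y-x).$$

By Lemma 4.1, every limit of $\pi_{\varepsilon,p}$ as $\varepsilon\to0$ is carried by $\partial S(x)$, and its mean is within $C\Lambda(1-\lambda)$ of $p$. If $x\in J$ and $p=p^+$, the limit is $\delta_{p^+}$. Indeed, any limit law of $\nabla S(X)$ is carried by $[p^-,p^+]$ and has mean $p^+$, and the law of $Y$ is dominated by that of $X$.

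Let $g\ge0$ be smooth, and put $J_g:=\{x\in J\cap O_1;\ g(p^\pm)=0\}$. Take a compact subset of $J_g\times(0,1)$ on which $p_\theta(x)$ is continuous, and let $Z$ be its image.

By monotonicity, if $\partial S(y)$ contains a relative interior point of $\partial S(x)$, it contains all of $\partial S(x)$. If both are segments, they coincide. Hence $\mu$-a.e. $y$ with $\partial S(y)\cap Z\ne\emptyset$ is a point of $J$ where $g\circ\nabla S$ has no jump. The last assertion of Lemma 4.3 therefore applies. Together with (4.9) and Lusin's theorem, it shows that

$$\nu\cdot\nabla R_\varepsilon(g\circ\nabla S)(p_\theta)\to0\quad\text{in }L^1(J_g\times[0,1],\omega).$$

Integrating from $p^+$, we find $\int g\,d\pi_{\varepsilon,p_\theta}\to0$ in the same space.

Use countably many $g$, positive exactly on the rational open balls. Along a subsequence, for $\omega$-a.e. $(x,\theta)$ with $x\in J\cap O_1$, every limit of $\pi_{\varepsilon,p_\theta}$ is then carried by $\{p^-,p^+\}$.

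*Step 2. Interpolation.* Let $\bar p$ be the mean of $\pi=\pi_{\varepsilon,p}$, and put $D:=\int|q-\bar p|^2\pi(dq)$. When $D>0$, define

$$\ell_g:=\int g\,d\pi+\frac{p-\bar p}{D}\cdot\int g(q)(q-\bar p)\,\pi(dq),\qquad A:=\ell_{|\cdot|^2}-|p|^2.$$

Suppose that $\pi$ is replaced by a measure on $\{p^-,p^+\}$ with $D>0$, and that $p=p_\theta$. Whatever the two weights are, we then have

$$\ell_g=(1-\theta)g(p^-)+\theta g(p^+),\qquad A=a:=\theta(1-\theta)|p^+-p^-|^2.$$

Moreover $|D-a|\le2\Lambda|\bar p-p|$, even if $D=0$.

Fix $\delta>0$. Choose $\lambda$ so close to 1 that $|D-a|\le\delta/2$ for the limit measures of Step 1. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$f_\varepsilon(p):=f(p)+\chi(4D/\delta)\,\chi(A/\delta)\,(\ell_f-f(p)).$$

This is a fixed smooth function of $p$ and of finitely many bounded quantities $R_\varepsilon(g\circ\nabla S)(p)$. By (4.9), its gradient is bounded in $\mathcal X$.

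At differentiability points $D\to0$, so $f_\varepsilon\circ\nabla S\to f\circ\nabla S$. On $J$, Step 1 shows that $f_\varepsilon(p_\theta)$ converges boundedly a.e. to

$$F_\delta(x,\theta):=f(p_\theta)+\chi(a/\delta)\{(1-\theta)f(p^-)+\theta f(p^+)-f(p_\theta)\}.$$

A weak limit gives $(f\circ\nabla S,\zeta_\delta)\in\mathcal G$. Outside $J$, $\zeta_\delta$ equals $\nabla f(\nabla S)$ in $\mathcal X$. On $J$, it satisfies $(p^+-p^-)\cdot\zeta_\delta=\partial_\theta F_\delta$.

The expression in braces is $O(a)$. Hence $\partial_\theta F_\delta/|p^+-p^-|$ is bounded independently of $\delta$. As $\delta\to0$, $\partial_\theta F_\delta$ tends to $f(p^+)-f(p^-)$ for $0<\theta<1$. This proves (4.10). ∎

**5. Second-order necessary and sufficient conditions.** We resume the notations of Section 2. The norm of $L^2(\sigma)$ is denoted by $\|\cdot\|$.

**Theorem 5.1.** (<u>Second epi-derivative</u>) Let $s_k\to+0$, and consider sequences $v_k\in C(T)$ with $\|s_kv_k\|_\infty\to0$.

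(i) If $v_k\to v$ in $L^2(\sigma)$, then $\limsup\Delta_{s_k}(v_k)\le\frac12B_K(v)$.

(ii) For every $v\in L^2(\sigma)$ there is such a sequence with $v_k\to v$ and $\Delta_{s_k}(v_k)\to\frac12B_K(v)$.

(iii) If $\|v_k\|$ is bounded and $\Delta_{s_k}(v_k)$ is bounded below, then a subsequence converges in $L^2(\sigma)$.

In particular, $B_K$ does not depend on the choice of the origin.

*Proof.* We prove (i) and (iii) together. Passing to a subsequence, we may assume the hypotheses of (iii). We drop the index $k$. By Lemma 2.2 and radial monotonicity, $\int_Oq_s$ is bounded for $O=\{1+\delta<S<3\}$. Put

$$\bar S:=\int_0^s\frac{2(s-r)}{s^2}\Phi(\cdot,r)\,dr,\qquad\bar w:=-\int_0^s\frac{2(s-r)}{s^2}\partial_r\Phi(\cdot,r)\,dr.$$

The functions $\bar S$ are convex and uniformly Lipschitz, and they converge uniformly to $S$.

Since $\Phi$ is jointly convex, $D^2\Phi[(\zeta(x),1)]\ge0$. Integrate this over $O'\times(0,s)$ with the same weight, where $O'\subset O$ is open. By (2.2), the energy of $\bar w$ on $O'$ relative to $\bar S$ is at most $2\int_{O'}q_s$.

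Convexity in $r$ gives $0\le w_v-\bar w\le sq_s$. As $s^2q_s\le2\eta$, we have

$$\int_O|w_v-\bar w|^2dx\le2\eta\int_Oq_s\,dx\to0.$$

By Theorem 4.1(ii), a subsequence of $\bar w$, and hence of $w_{v_k}$, converges in $L^2_{loc}(O)$. Homogeneity gives (iii). For the limit $v$, lower semicontinuity gives $e_{w_v}(A_+)\le2\liminf\int_{A_+}q_s$. Now (2.4)–(2.6) give (i).

For (ii), first take $v(t)=b(t)f(t/b(t))$ with $f\in C^1$, so that $v=f$ on $P$. Replace $P$ for a moment by a finite subset $\{p_i\}$. Let $F_{ij}(r)$ be the interface in $\mathbb R^n$ between the affine pieces $i$ and $j$ of $\Phi(\cdot,r)$. The coarea formula gives

$$\partial_r^2\Phi=\sum_{i<j}\frac{(f(p_i)-f(p_j))^2}{|p_i-p_j|}\,\mathcal H^{n-1}|_{F_{ij}(r)}\,dr=e_r\,dr,$$

where $e_r$ is the energy of $f\circ\nabla_x\Phi(\cdot,r)$ relative to $\Phi(\cdot,r)$. Thus $q_sdx=s^{-2}\int_0^s(s-r)e_r\,dr$.

When the subset is dense enough and $s$ is small, all the functions $\Phi(\cdot,r)$ are locally uniformly close to $S$. So (2.3) applies uniformly. Let the subset exhaust a dense subset of $P$, and then let $s\to0$. We obtain, for $P$ itself,

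$$\limsup_{s\to+0}\int_{A_-}q_s\,dx\le\frac12\int_{A_-\times[0,1]}H[\nabla f(p_\theta)]\,d\omega.$$

The measure on the right is homogeneous of degree $n-1$. Hence

$$\liminf_{s\to+0}\Delta_s(v)\ge\frac{n-1}2\Big\{\int\frac{v^2}{h_K}d\sigma-\int_{K\times[0,1]}H[\nabla f(p_\theta)]\,d\omega\Big\}.$$

For general $v$ with $E_K(v)<\infty$, apply Theorem 4.1(i) on a ball containing $K$. A diagonal argument and (i) give (ii). If $E_K(v)=\infty$, then (ii) follows from (i) and the density of $C(T)$. ∎

We now consider the problem

(P) minimize $\Psi(b+d):=F(b+d)-G(V(b+d))$ subject to $d\in C(T)\cap\mathcal M$.

Here $\mathcal M$ is either $L^2(\sigma)$ or, to remove translations, $\mathcal L^\perp$.

**Assumption 5.1.** $G$ is of class $C^2$ near $V(b)$, and $G':=G'(V(b))>0$. There is a bounded quadratic form $F''$ on $L^2(\sigma)$ such that

$$F(b+d)=F(b)+G'\int d\,d\sigma+\tfrac12F''(d)+o(\|d\|^2)\quad\text{as }\|d\|_\infty\to0.$$

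The form of the linear term expresses stationarity. We put

$$Q(v):=F''(v)-G''(V(b))\Big(\int v\,d\sigma\Big)^2-G'B_K(v).$$

**Theorem 5.2.** (<u>Conditions without a gap</u>) Under Assumption 5.1 the following hold.

(i) If $d=0$ is a local minimum of (P) in $C(T)$, then $Q\ge0$ on $\mathcal M$.

(ii) We have $Q(v)>0$ for all nonzero $v\in\mathcal M$ if and only if there is $c>0$ such that $\Psi(b+d)\ge\Psi(b)+c\|d\|^2$ for all feasible $d$ near zero in $C(T)$.

*Proof.* Put $\Psi_s(v):=\{\Psi(b+sv)-\Psi(b)\}/s^2$. Consider sequences with $s\to0$, $\|sv\|_\infty\to0$ and $\|v\|$ bounded. By (2.5), $\Delta_s(v)$ is bounded above. Inverting $G$, we see that $\Delta_s(v)$ is bounded below exactly when $\Psi_s(v)$ is bounded above. In that case

$$\Psi_s(v)=\tfrac12F''(v)-\tfrac12G''(V(b))\Big(\int v\,d\sigma\Big)^2-G'\Delta_s(v)+o(1).$$

Adding an element of $\mathcal L$ does not change $\Delta_s(v)$. Therefore all three statements of Theorem 5.1 hold within $\mathcal M$, with $-\Psi_s$ and $-Q$ in place of $\Delta_s$ and $B_K$.

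The second of these statements gives (i), and shows that quadratic growth implies $Q(v)\ge2c\|v\|^2$.

Suppose that quadratic growth fails. Then there are feasible $d_k\to0$ with $\Psi(b+d_k)-\Psi(b)<\|d_k\|^2/k$. We have $s_k:=\|d_k\|>0$, since otherwise $F$ is unchanged and $V$ does not increase, by (2.5). By the third statement, a subsequence of $d_k/s_k$ converges to a unit vector $v\in\mathcal M$. By the first, $Q(v)\le0$. ∎

**6. Hilbert's operator and the Minkowski problem.** For a convex body $K$ with the origin in its interior, let $\lambda_0(K)\le\lambda_1(K)\le\cdots$ be the min-max values of

$$E_K(v)\Big/\int\frac{v^2}{h_K}\,d\sigma_K.$$

We put $\lambda_j=+\infty$ when $j\ge\dim L^2(\sigma_K)$. For smooth bodies of positive curvature, these are the eigenvalues of Hilbert's operator as normalized in [13].

**Lemma 6.1.** Let $K_k\to K$ in the Hausdorff metric. For $v_k\in L^2(\sigma_{K_k})$, form $w_{v_k}$ with the gauge of $K_k$.

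(i) If $\int v_k^2d\sigma_{K_k}+E_{K_k}(v_k)$ is bounded, then along a subsequence $w_{v_k}\to w_v$ in $L^2_{loc}$ for some $v\in L^2(\sigma_K)$, and $E_K(v)\le\liminf E_{K_k}(v_k)$.

(ii) If $E_K(v)<\infty$, there are $v_k$ with $w_{v_k}\to w_v$ in $L^2_{loc}$ and $E_{K_k}(v_k)\to E_K(v)$.

*Proof.* The gauges converge locally uniformly. In (i), homogeneity and Theorem 4.1(ii) give a limit $w$. Lower semicontinuity on the interiors of $(1-\delta)K$ gives the inequality, and on larger sets it shows that $w$ has locally finite energy. By Theorem 4.1(i), $w$ is an $L^2$ limit of functions of $\nabla S$. Hence it has the form $w_v$.

For (ii), take $f$ from Theorem 4.1(i) and put $v_k(t)=h_{K_k}(t)f(t/h_{K_k}(t))$. Then (2.3), a diagonal argument and (i) give the result. ∎

**Theorem 6.1.** For every convex body $K$ with the origin in its interior, the form $E_K$ is closed, densely defined and has discrete spectrum. Each $\lambda_j(K)\in[0,+\infty]$ is continuous in the Hausdorff metric. Moreover,

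$$0=\lambda_0<\lambda_1=\cdots=\lambda_n=1<\lambda_{n+1},$$

and the kernel of $B_K$ is $\mathcal L$.

*Proof.* Lipschitz functions have finite energy. Lemma 6.1(i) with $K_k=K$ gives closedness and compactness.

Applying Lemma 6.1(i) to orthonormal eigenfunctions gives $\liminf\lambda_j(K_k)\ge\lambda_j(K)$. For the reverse inequality, apply Lemma 6.1(ii) to the first $j+1$ eigenfunctions of $K$. The mixed energies converge by the parallelogram law and lower semicontinuity, so the min-max principle applies.

The function $h_K$ has energy zero, and its orthogonal complement is $\{\int v\,d\sigma=0\}$. Theorem 3.1 and translation invariance give $B_K=0$ on $\mathcal L$. It remains to show that $B_K(v)\le0$ on this complement, with equality only on $\mathcal L$.

We use the theorem of Figalli, Maggi and Pratelli [8]: for convex bodies $K$ and $L$,

$$\int h_L\,d\sigma_K\ge n|K|^{1-1/n}|L|^{1/n}(1+c_n\alpha^2),$$

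where $\alpha:=\min\{|L\triangle(x+rK)|/|L|;\ x\in\mathbb R^n,\ r^n|K|=|L|\}$. A related stability estimate for support functions appears in [18].

Let $E_K(v)<\infty$ and $\int v\,d\sigma=0$. Take $L=L_k:=K[b+s_kv_k]$ from Theorem 5.1(ii). Since $h_{L_k}\le b+s_kv_k$ on $T$ and $b=h_K$ $\sigma$-a.e., expansion gives

$$c\,\alpha_k^2\le-s_k^2\{\tfrac12B_K(v)+o(1)\}.$$

Thus $B_K(v)\le0$.

If equality holds, then $|L_k\triangle(x_k+r_kK)|=o(s_k)$ for some $x_k$, with $r_k=1+o(s_k)$. By Lemma 2.2, the ratio of the radial functions of $L_k$ and $K$ is $1+s_kw_v+o(s_k)$ in $L^1(K)$. Hence $|K\triangle(x_k+K)|=O(s_k)$, so $x_k=O(s_k)$. We may assume that $x_k/s_k\to a$. The corresponding ratio for $x_k+r_kK$ is $1+s_k\,a\cdot\nabla S+o(s_k)$ in $L^1(K)$. Therefore $w_v=a\cdot\nabla S$, that is, $v\in\mathcal L$. ∎

Now let $\sigma$ be any finite positive measure on the sphere that satisfies $\int t\,d\sigma=0$ and is not carried by a great subsphere. Put

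$$\mathcal U:=\Big\{g\in L^\infty(\sigma);\ \operatorname{ess\,inf}g>0,\ \int t\,g\,d\sigma=0\Big\}.$$

This is an open subset of a closed subspace of $L^\infty(\sigma)$. By Minkowski's theorem, each $g\sigma$ is the surface area measure of a convex body $K_g$. Up to translation, $K_g$ is unique and depends continuously on $g$ [17, Chapter 8].

**Theorem 6.2.** (<u>Linearized Minkowski problem</u>) The map $g\mapsto h_{K_g}$ is of class $C^1$ from $\mathcal U$ to $L^2(\sigma)/\mathcal L$. Its derivative in the direction $\dot g$ is the solution $v$ of finite energy, unique modulo $\mathcal L$, of

$$B_{K_g}(v,\psi)=\int\psi\,\dot g\,d\sigma\quad\text{for all }\psi\text{ of finite energy}. \tag{6.1}$$

The volume $|K_g|$ is of class $C^2$ on $\mathcal U$.

*Proof.* Take $T=\operatorname{supp}\sigma$, and let $\mathcal M=\mathcal L^\perp$ in $L^2(\sigma)$. The proof of Theorem 5.2 works for any closed complement of $\mathcal L$, so we may use this $\mathcal M$ for every $g$. Put

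$$L_g:=K_g/|K_g|,\qquad b_g:=h_{L_g}|_T,\qquad\Psi^g(b):=\int bg\,d\sigma-\log V(b).$$

Then $K[b_g]=L_g$ and $\sigma_{L_g}=|L_g|g\sigma$. The function $\Psi^g$ is convex by the Brunn–Minkowski inequality, and $b_g$ is stationary by Alexandrov's lemma. So $b_g$ is a minimizer. The form of Theorem 5.2 is

$$Q_g(v)=\Big(\int vg\,d\sigma\Big)^2-B_{L_g}(v)/|L_g|.$$

Write $v=cb_g+v_0$ with $\int v_0g\,d\sigma=0$. Then $Q_g(v)=nc^2-B_{L_g}(v_0)/|L_g|$. By Theorem 6.1, $Q_g$ is positive on $\mathcal M\setminus\{0\}$.

*Step 1. Existence of the derivative.* Translate $L_{g+s\dot g}$ so that $d_s:=b_{g+s\dot g}-b_g\in\mathcal M$. Then $d_s\to0$ uniformly. Theorem 5.2 and minimality give

$$c\|d_s\|^2\le\Psi^g(b_g+d_s)-\Psi^g(b_g)\le-s\int d_s\dot g\,d\sigma.$$

Thus $d_s/s$ is bounded. It minimizes $\Psi^g_s(v)+\int v\dot g\,d\sigma$ on $C(T)\cap\mathcal M$. The three statements established in the proof of Theorem 5.2 show that $d_s/s$ converges in $L^2(\sigma)$ to the unique minimizer $\dot b$ on $\mathcal M$ of

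$$\tfrac12Q_g(v)+\int v\dot g\,d\sigma. \tag{6.2}$$

This minimizer is a bounded linear function of $\dot g\in L^2(\sigma)$.

*Step 2. Continuity of the derivative.* Let $g_k\to g$ in $\mathcal U$. Translate the bodies so that $L_{g_k}\to L_g$, with the origin in the interior.

Their surface area measures are uniformly comparable to $\sigma$. Comparing $v_k$ with a continuous function close to $v$, we see that $w_{v_k}\to w_v$ in $L^2_{loc}$ is equivalent to $v_k\to v$ in $L^2(\sigma)$. So Lemma 6.1 gives compactness, lower semicontinuity and approximation for the forms $Q_{g_k}$ on the fixed space $\mathcal M$.

These forms are uniformly coercive. Otherwise a subsequence of unit vectors would converge to a nonzero $v\in\mathcal M$ with $Q_g(v)\le0$. Consequently, whenever $\dot g_k\to\dot g$ weakly in $L^2(\sigma)$, the minimizers of (6.2) converge strongly. The same holds with $g_k$ replaced by $g$, so the solution operators converge in operator norm. Hence $g\mapsto b_g$ is of class $C^1$ modulo $\mathcal L$.

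*Step 3. Rescaling.* The minimum of $\Psi^g$ is $n+(n-1)\log|K_g|$. Testing each of two nearby problems with the other's minimizer shows that its derivative is $\int b_g\dot g\,d\sigma$. So the derivative of $|K_g|$ is

$$\dot V=\frac1{n-1}\int h_{K_g}\dot g\,d\sigma.$$

It follows that $h_{K_g}=|K_g|b_g$ is of class $C^1$, and then that $|K_g|$ is of class $C^2$.

By scaling, $B_{L_g}/|L_g|=|K_g|B_{K_g}$. The Euler equation of (6.2) therefore reads

$$B_{K_g}(|K_g|\dot b,\psi)=\int\psi\dot g\,d\sigma+\int\dot b\,g\,d\sigma\int\psi g\,d\sigma.$$

It holds for all $\psi$ of finite energy, since both sides vanish on $\mathcal L$. Definition 2.2 gives $B_{K_g}(h_{K_g},\psi)=(n-1)\int\psi g\,d\sigma$. Taking $\psi=b_g$ in the Euler equation, we find $\int\dot b\,g\,d\sigma=-(n-1)\dot V/|K_g|$. Hence $v=|K_g|\dot b+\dot Vb_g$ satisfies (6.1). Uniqueness follows from Theorem 6.1. ∎

**7. Concluding remark.** The derivatives in Theorems 3.1 and 5.1 can differ. Let $K=[-1,1]^2$, let $T$ be the whole circle, and take $b=h_K$ and $v=1$. Then $V(b+sv)=4+8s+\pi s^2$, while $B_K(v)=8$ and $\Gamma(v)=8-2\pi$. The constraints that round off the corners form a $\sigma$-null set. Once the direction may vary in $L^2(\sigma)$, they can be relaxed at no cost. Theorem 4.1 shows that this remains possible when the edges are dense or the curvature has a Cantor part.

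Theorem 6.2 applies to any two convex bodies $K$ and $L$ through $\sigma=\sigma_K+\sigma_L$. Thus the body with surface area measure $(1-s)\sigma_K+s\sigma_L$ has volume of class $C^2$ in $0<s<1$. Theorem 6.1 shows that the matrix eigenvalues of any sequence of polytopes converging to the unit ball tend to the eigenvalues of the spherical Laplacian divided by $n-1$. No condition on the shapes of the facets is needed.

We have not treated perturbations that move the support of $\sigma$, and we do not claim differentiability in the uniform norm. For the related problem of optimal transport, linearization was proved for regular densities by González-Sanz and Sheng [9] and by Caja-Lopez, Delgadino and Kitagawa [6], and for finite targets by Kitagawa, Mérigot and Thibert [12]. Those arguments rest on elliptic regularity or on finite dimensionality. Here that role is played by Lemma 4.2, which was suggested by the bounded overlap of Macbeath regions in cap coverings [4].
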